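# Channel Identification from Sparse Sensing: Aliases and the Critical Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio that must wait longer than $\delta$ between two looks at a channel can miss entire on and off periods. We ask whether its samples still determine the on and off distributions of an alternating renewal channel when no parametric model is assumed. If both distributions are heavy-tailed, they do, for every $\delta$. The joint laws of four samples suffice, and those of three need not. More generally, we attach to each distribution $F$ a number $L(F)$, the length of the shortest filter that annihilates its tail. If the on density is long-tailed and $F_0$ is the off distribution, the channel is determined for $\delta<2L(F_0)$ and has a continuum of aliases for $\delta>2L(F_0)$. All of these aliases are given by an explicit formula. For periods of maximal length $D$ the threshold is $2D$. A gamma channel is determined at every spacing if neither shape parameter is an integer, and at no spacing otherwise. A single random sensing schedule extracts all the information that the spacing allows, while uniform sensing can fail to do so.

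## I. Introduction

Opportunistic spectrum access relies on knowing how long a channel stays busy and how long it stays idle. These statistics are usually learned from instantaneous samples of the channel state. Between two samples the channel may switch any number of times, and a radio that monitors many channels cannot take its samples arbitrarily close together.

Liang and Liu [1] studied the placement of such samples for an alternating renewal channel. They imposed a *sparsity condition*, a lower bound on every sampling interval, and found the best and worst schedules under it. Their analysis assumes exponential on and off periods, and their simulations also cover gamma periods of shape 2. In both cases the parametric model is what links the observed long lags to the unobserved short ones.

In this paper we ask whether that model is needed. *Do samples obeying a sparsity condition determine the on and off distributions, including their parts below the minimum spacing?* The renewal structure alone often suffices. The two models used in [1] turn out to be among the exceptions.

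Estimation of two-state processes from point samples has mostly been treated parametrically, both for radio channels [1], [2] and elsewhere [3]. In biostatistics, intermittently observed semi-Markov processes are fitted under structural restrictions or with phase-type sojourn laws [4]–[6]. The closest nonparametric work concerns spectra. Shapiro and Silverman [7] showed that Poisson sampling is alias-free. Srivastava and Sengupta [8] showed that under a minimum spacing no stationary sampling scheme is alias-free for the class of all spectra, since the covariance can be altered at short lags. For formulas for the correlations of renewal-driven signals see, e.g., [9], [10]. We know of no earlier result that determines the sojourn laws nonparametrically under a minimum spacing.

Two of our ingredients are borrowed. Recovering a matrix representation up to a change of basis is the standard argument for functions of Markov chains [11], [12]. The example in Section III-A rests on the theory of regenerative phenomena [13].

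The contributions of the paper are the following.

- We construct an explicit family of channels that sparse sensing cannot tell apart (Theorem 1). When one sojourn law has annihilation length greater than $2\delta$, we prove that there are no other aliases (Theorem 2).
- We show that a channel with two heavy-tailed laws is determined by four samples at any spacing, and that four cannot be reduced to three (Theorem 3 and Section V-B).
- We find the exact critical spacing when one density is long-tailed, and we settle all gamma and all phase-type channels (Theorems 3 and 4).
- We show that one random schedule attains the critical spacing, and that uniform sensing need not (Section V).

Section II sets up the model. Section III describes the aliases of a channel, and Section IV derives the critical spacing. Section V treats random sensing, and Section VI concludes. Two analytic lemmas are proved in the appendices.

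## II. The Channel Model

A *channel* is a pair $(F_0,F_1)$ of probability laws on $(0,\infty)$ with finite means $m_0,m_1$. Its state $Z(t)\in\{0,1\}$ is the stationary, right-continuous alternating renewal process with off periods of law $F_0$ and on periods of law $F_1$. Densities are not assumed. Switches into each state occur at rate $\nu=1/(m_0+m_1)$, and the utilization is $u=\nu m_1$. Samples are error-free. All results remain true with the two states interchanged.

**Condition 1** ($\delta$-sparsity). The sampling times satisfy $t_{i+1}-t_i>\delta$ for all $i$.

In [1] the bound $\delta$ is tied to the channel parameters. Here it is any positive number.

Two channels are *$(\delta,n)$-equivalent* if $(Z(t_1),\dots,Z(t_n))$ has the same law under both for every $\delta$-sparse schedule of $n$ points. They are *$\delta$-equivalent* if this holds for all $n$. Put

$$X=2Z-1,\qquad M_n(t_1,\dots,t_n)=\mathbb E[X(t_1)\cdots X(t_n)].$$

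Then $(\delta,n)$-equivalence means that $M_1,\dots,M_n$ agree on $\delta$-sparse schedules. Each $M_n$ is continuous, since $\mathbb E|X(t+\epsilon)-X(t)|\le4\nu\epsilon$.

An *alias* of a channel is a different channel that is $\delta$-equivalent to it. Adaptive sensing under Condition 1 cannot detect an alias. Indeed, given the sensor's own randomness, each string of outcomes fixes one $\delta$-sparse schedule. The *critical spacing* is

$$\delta_c=\sup\{\delta>0:\text{the channel has no alias at spacing }\delta\},\qquad \sup\emptyset=0 .$$

Primes always refer to a second channel. No assumption is made on that channel beyond the definition above.

## III. The Aliases of a Channel

### A. An intuitive explanation

Aliases exist in the simplest case. Let calls arrive as a Poisson process of rate $\theta$, with i.i.d. lengths $V$ of finite mean. Call the channel busy while any call is in progress. The off periods are exponential with rate $\theta$. With $\Psi(t)=\theta\int_0^t\mathbb P(V>x)\,dx$,

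$$\mathbb P\big(Z(t_1)=\dots=Z(t_n)=0\big)=e^{-\Psi(\infty)}\prod_{i\ge2}e^{-\Psi(t_i-t_{i-1})}.$$

These probabilities determine the law of the samples, and under Condition 1 they do not involve $\Psi$ on $[0,\delta]$.

Any bounded concave nondecreasing $\Psi$ with $\Psi(0)=0$ and $0<\Psi'(0)<\infty$ can occur. The Markov channel with rates $\theta_0,\theta_1$ is the case $\Psi(t)=-\ln(1-u+ue^{-(\theta_0+\theta_1)t})$. Changing $\Psi$ on $[0,\delta]$ can give it any initial slope $\theta\ge\Psi(\delta)/\delta$. So the Markov channel has aliases with arbitrarily small mean off time.

For other channels, short periods leave a trace. Place one sample between two distant switches. The short periods just after the first switch shift everything that follows. The joint law therefore contains a convolution of the unknown short-time behavior with the observable long-time behavior. A change at short times is invisible only if it annihilates the long-time behavior under convolution.

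### B. Annihilation length and preliminaries

Let $\mathcal R$ be the ring of real, locally finite signed measures on $[0,\infty)$. Products are convolutions, $1$ is the unit mass at $0$, and densities are identified with measures. Let $\mathcal R_d$ consist of the measures supported in $[0,d]$. We write $\mu^*$ for the Laplace transform of $\mu$ and $\mu_{\le x}$ for its restriction to $[0,x]$. A measure with a nonzero atom at $0$ is invertible in $\mathcal R$, by a geometric series.

We use Titchmarsh's convolution theorem [14]. It says that the left endpoints of supports add under convolution, and that for compactly supported measures the right endpoints add too. In particular, $\mathcal R$ has no zero divisors.

The *annihilation length* of a law $F$ is

$$L(F)=\inf\{d:\ \mu\in\mathcal R_d\text{ and }\mu F\in\mathcal R_d\text{ for some }\mu\neq0\},\qquad\inf\emptyset=\infty .$$

A finite value means that the tail of $F$ solves a convolution equation, as in the theory of mean-periodic functions [15]. In that case $F^*=(\mu F)^*/\mu^*$ extends meromorphically to $\mathbb C$. We call $F$ *heavy-tailed* if it has no exponential moment.

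**Lemma 1.**

(a) $L(F)=\infty$ in each of these cases: $F$ is heavy-tailed; $F$ is gamma with non-integer shape; $F$ has unbounded support and all exponential moments.

(b) $L(F)=D$ if the largest point of the support of $F$ is $D<\infty$.

(c) $L(F)=0$ if $F^*$ is rational.

The proof is in Appendix A.

We now encode a channel in a $2\times2$ matrix over $\mathcal R$, indexed by the states in the order $1,0$. Let $U_{ij}$ be the mean measure on $(0,\infty)$ of the switches into $j$, given a switch into $i$ at time $0$. With $b=F_1/(1-F_0F_1)$, summing over cycles gives

$$U_{10}=b,\qquad U_{11}=U_{00}=F_0b,\qquad U_{01}=F_0(1+F_0b).$$

Put $\sigma=\operatorname{diag}(1,-1)$ and

$$A=(I+2U)\sigma=I-2\begin{pmatrix}b\\1+F_0b\end{pmatrix}(-F_0,\ 1).\tag{1}$$

The row in (1) times the column equals $1$. Hence

$$A^2=I,\qquad(-F_0,\ 1)A=-(-F_0,\ 1),\qquad I+A=\frac{2}{1-F_0F_1}\begin{pmatrix}1\\F_0\end{pmatrix}(1,\ -F_1).\tag{2}$$

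The solutions of $Av=v$ are the multiples of $(1,F_0)^T$, and those of $Av=-v$ are the multiples of $(F_1,1)^T$. These two vectors form an invertible matrix.

Let $e=(1,1)^T$, $o=(1,-1)^T$ and $\ell=2\nu o^T$, so that $\ell e=0$. Define

$$w=\frac{(1-F_0)(1-F_1)}{1-F_0F_1},\qquad r=\frac{F_1-F_0}{1-F_0F_1}.$$

Direct multiplication gives

$$o^TA=we^T+ro^T,\qquad Ae=wo-re,\qquad \ell Ae=4\nu w.\tag{3}$$

### C. What sparse samples reveal

We define two kinds of real $2\times2$ matrices. In both, $S$ is a bounded Borel set.

- A *block of weight 1* is $A(S)$, with $S\subset(\delta,\infty)$.
- A *block of weight 2* is $(A_{\le x}A)(S)$, with $x>\delta$ and $S\subset(x+\delta,\infty)$.

For a block $W$, let $W'$ be the block of the second channel with the same $S$ and $x$.

**Lemma 2.** If two channels are $(\delta,n)$-equivalent and the blocks $W_1,\dots,W_k$ have total weight at most $n-1$, then

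$$\ell W_1\cdots W_ke=\ell'W_1'\cdots W_k'e.$$

*Proof.* The derivative of $X$ is the random measure $dX=\sum_\tau2X(\tau)\,\varepsilon_\tau$, where $\tau$ runs over the switching times and $\varepsilon_\tau$ is the unit mass at $\tau$.

Suppose a switch into $i$ occurs at time $0$. By (1), the expected mass that $dX$ gives to switches into $j$ in $S\subset(0,\infty)$ is $A_{ij}(S)$. Now let $S\subset(x,\infty)$ and multiply that mass by

$$X(x)=X(0)+\sum_{0<\tau\le x}2X(\tau).$$

By the renewal property at each $\tau$, the expectation becomes $(A_{\le x}A)_{ij}(S)$.

Take times $t_0<\dots<t_k$. Whenever $W_i$ has weight 2, insert an extra time $t_{i-1}+x_i$ between $t_{i-1}$ and $t_i$. There are at most $n$ times in all. On the open set of $\delta$-sparse schedules, differentiate the corresponding moment function once in each of $t_0,\dots,t_k$, in the sense of distributions, holding the extra times fixed. This replaces each $X(t_i)$ by $dX(t_i)$. The resulting expectations are locally finite because renewal counts have all moments.

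Use the coordinates $t_0$, $y_i=t_i-t_{i-1}$ and $x_i$. By the renewal property, the derivative is the measure

$$dt_0\ \ \ell\,K_1(dy_1)\cdots K_k(dy_k)\,e\ \prod dx_i ,$$

where $K_i=A$ for weight 1 and $K_i=A_{\le x_i}A$ for weight 2. It is the same for both channels. This proves the claim for almost all $(x_i)$, and right-continuity in the $x_i$ gives it for all. ∎

To use Lemma 2 we need a block that is visible in the data.

**Lemma 3.** If $L(F_1)>2\delta$, some block $C$ satisfies $\ell Ce\ne0$.

*Proof.* Suppose not. By (3), the blocks of weight 1 give $w\in\mathcal R_\delta$. Again by (3),

$$o^TA_{\le x}Ae=2(r_{\le x}w-w_{\le x}r).$$

For $x>\delta$ this equals $-2wr$ on $(x+\delta,\infty)$. The blocks of weight 2 therefore give $wr\in\mathcal R_{2\delta}$.

Now $1+r+w=2(1-F_0)/(1-F_0F_1)$ and $1+r-w=F_1(1+r+w)$. So $\mu=w(1+r+w)$ and $\mu F_1=w(1+r-w)$ both lie in $\mathcal R_{2\delta}$. Since $\mu(\{0\})=2$, this contradicts $L(F_1)>2\delta$. ∎

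**Lemma 4.** If $F_1$ is heavy-tailed, then $w$ has unbounded support. Hence, for every $\delta$, the block $C$ in Lemma 3 can be taken of weight 1.

The proof is in Appendix B.

### D. A family of aliases

For $h\in\mathcal R$ with $\kappa:=1-h(\{0\})>0$, define

$$F_0^h=\frac{\kappa F_0}{1-(1-\kappa)F_0},\qquad F_1^h=\frac1\kappa\left(\frac{b+h}{1+F_0(b+h)}-(1-\kappa)\right).\tag{4}$$

The choice $h=0$ returns $(F_0,F_1)$. We call $h$ *admissible* if

$$h,\ hF_0,\ hF_0^2\in\mathcal R_\delta\tag{5}$$

and both measures in (4) are probability laws on $(0,\infty)$.

Formula (4) comes from replacing $b$ by $b+h$ in (1). This gives the matrix

$$A_h=A-2hN,\qquad N=\begin{pmatrix}1\\F_0\end{pmatrix}(-F_0,\ 1)=\begin{pmatrix}-F_0&1\\-F_0^2&F_0\end{pmatrix}.$$

As before $A_h^2=I$. Its eigenvectors are $(1,F_0)^T$ for $+1$ and $(b+h,\,1+F_0(b+h))^T$ for $-1$. The constant matrix

$$G_\kappa=\frac1\kappa\begin{pmatrix}1&\kappa-1\\0&\kappa\end{pmatrix}$$

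maps them to invertible multiples of $(1,F_0^h)^T$ and $(F_1^h,1)^T$. Consequently, for any second channel,

$$A'=G_\kappa A_hG_\kappa^{-1}\iff(F_0',F_1')=(F_0^h,F_1^h).\tag{6}$$

Note also that $G_\kappa e=e$ and $o^TG_\kappa=o^T/\kappa$.

**Theorem 1.** For every admissible $h$, the pair $(F_0^h,F_1^h)$ is a channel with means $m_0/\kappa$ and $m_1/\kappa$, and it is $\delta$-equivalent to $(F_0,F_1)$. Distinct $h$ give distinct channels.

*Proof.* The identity $(1-F_0^h)(1-(1-\kappa)F_0)=1-F_0$ shows that $F_0^h$ has mean $m_0/\kappa$. Next, $\Phi=\kappa F_1^h+1-\kappa$ satisfies

$$(1-F_0\Phi)(1+F_0b+F_0h)=1.$$

As $s\downarrow0$, the transform of the second factor is asymptotic to $\nu/s$. Hence $(1-\Phi^*(s))/s\to m_1$, and $F_1^h$ has mean $m_1/\kappa$. The new channel thus determines $\kappa$, then $\Phi$, then $h$.

Denote the new channel by primes. We have $u'=u$ and $\ell'G_\kappa=\ell$. Put $E=-2hN$. By (5), $E$ is supported in $[0,\delta]$, and by (2), $EA=-E$. The entries of $hNe$ are $h-hF_0$ and $hF_0-hF_0^2$, which have total mass zero. So $E([0,\delta])e=0$.

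For $0\le t_1\le\dots\le t_k$, let $\rho(t_1,\dots,t_k)$ be the column whose $i$th entry is the expectation of $X(t_1)\cdots X(t_k)$ given a switch into $i$ at time $0$. For $k=0$ put $\rho=e$. Expanding $X(t_1)$ as in Lemma 2 gives

$$\rho(t_1,\dots,t_k)=\int_{[0,t_1]}A(dv)\,\rho(t_2-v,\dots,t_k-v).\tag{7}$$

By (6), $\tilde\rho=G_\kappa^{-1}\rho'$ satisfies the same recursion with $A+E$ in place of $A$, and also starts from $e$.

For $\delta\le t_1\le\dots\le t_k$, define

$$J_k(t_1,\dots,t_k)=\int E(dv)\,\rho(t_1-v,\dots,t_k-v).$$

Inserting (7) and using $EA=-E$ gives $J_k(t_1,\dots,t_k)=-J_{k-1}(t_2,\dots,t_k)$. Since $J_0=E([0,\delta])e=0$, every $J_k$ vanishes.

We claim that $\tilde\rho(t_1,\dots,t_k)=\rho(t_1,\dots,t_k)$ whenever $(0,t_1,\dots,t_k)$ is $\delta$-sparse, and argue by induction on $k$. For $v\le t_1$, the schedule $(0,t_2-v,\dots,t_k-v)$ is again $\delta$-sparse. By (7) and the induction hypothesis, the difference of the two sides is $J_{k-1}(t_2,\dots,t_k)=0$.

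Finally we pass to the stationary process. For $t<t_1<t_2$,

$$M_n(t_1,t_2,\dots,t_n)-M_n(t,t_2,\dots,t_n)=\int_t^{t_1}\ell\,\rho(t_2-v,\dots,t_n-v)\,dv .$$

Since $\ell'\rho'=\ell\tilde\rho$, the difference $M_n-M_n'$ does not depend on $t_1$ while the schedule is $\delta$-sparse. Average it over $t_1\in[-T,t_2-\delta)$ and let $T\to\infty$. The time average of $X$ tends almost surely to $2u-1$ for both channels. Hence the difference equals $(2u-1)(M_{n-1}-M'_{n-1})(t_2,\dots,t_n)$. As $M_1=M_1'$, induction on $n$ completes the proof. ∎

### E. There are no other aliases

**Theorem 2.** Suppose $L(F_1)>2\delta$. Then every channel that is $(\delta,6)$-equivalent to $(F_0,F_1)$ equals $(F_0^h,F_1^h)$ for an admissible $h$. If $F_1$ is heavy-tailed, $(\delta,4)$-equivalence is enough.

*Proof.* Take a block $C$ with $\ell Ce\neq0$ from Lemma 3, and let $j\in\{1,2\}$ be its weight. Every product of blocks below has total weight at most $2j+1$, so $(\delta,2j+2)$-equivalence suffices. In the heavy-tailed case we take $j=1$ by Lemma 4.

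*Step 1: long lags agree up to a change of basis.* Let $P$ have rows $\ell$ and $\ell C$, and let $R$ have columns $e$ and $Ce$. Define $P',R'$ likewise. By Lemma 2, $P'R'=PR$. The determinant of this matrix is $-(\ell Ce)^2\ne0$, so all four matrices are invertible. Put $G=R'R^{-1}$. Then $P'G=P$ and $GR=R'$, and in particular

$$\ell'G=\ell,\qquad Ge=e.$$

Let $\tilde A=G^{-1}A'G$. For bounded $S\subset(\delta,\infty)$, Lemma 2 gives $P'A'(S)R'=PA(S)R$, that is, $\tilde A(S)=A(S)$. So $E:=\tilde A-A$ is supported in $[0,\delta]$.

*Step 2: the discrepancy annihilates the tail.* For a block $W$ of weight 2, Lemma 2 gives $\ell'W'R'=\ell WR$. Therefore $\ell(\tilde A_{\le x}\tilde A-A_{\le x}A)$ vanishes on $(x+\delta,\infty)$ for every $x>\delta$. But

$$\tilde A_{\le x}\tilde A-A_{\le x}A=EA+\tilde A_{\le x}E,$$

and the last term is supported in $[0,x+\delta]$. Letting $x\downarrow\delta$, we find that $\ell EA$ is supported in $[0,2\delta]$.

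Write $\ell E=(y_1,y_2)$. By (2),

$$\ell E(I+A)=\mu\,(1,\ -F_1),\qquad\mu=\frac{2(y_1+F_0y_2)}{1-F_0F_1}.$$

Both entries lie in $\mathcal R_{2\delta}$. Since $L(F_1)>2\delta$, we must have $\mu=0$. Hence $\ell E=y_2(-F_0,\ 1)$.

*Step 3: one row determines the matrix.* We have $\ell N=2\nu(1-F_0)(-F_0,\ 1)$. So for $h=-y_2/(4\nu(1-F_0))$, the rows $\ell\tilde A$ and $\ell A_h$ coincide. Call this row $z$. Both matrices square to $I$, so $z\tilde A=\ell=zA_h$.

Thus $\tilde A-A_h$ is annihilated on the left by both $o^T$ and $z$. The matrix with these two rows has determinant $ze=\ell'A'e=4\nu'w'$, which is invertible in $\mathcal R$. Therefore $\tilde A=A_h$. Then $E=-2hN$ is supported in $[0,\delta]$, which is (5).

*Step 4: identifying the change of basis.* The atom of $A'=GA_hG^{-1}$ at $0$ is $\sigma$. The atom of $A_h$ has eigenvectors $(1,0)^T$ for $+1$ and $(h(\{0\}),1)^T$ for $-1$. So $G$ maps these vectors to multiples of $(1,0)^T$ and $(0,1)^T$. Together with $Ge=e$, this forces $\kappa=1-h(\{0\})\ne0$ and $G=G_\kappa$. The relation $\ell'G=\ell$ gives $\kappa=\nu'/\nu>0$. By (6), the second channel is $(F_0^h,F_1^h)$. ∎

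Theorems 1 and 2 together list all aliases when $L(F_1)>2\delta$. In particular, the off law is then always determined up to the single parameter $\kappa$ in (4).

## IV. The Critical Spacing

It remains to decide when (5) has a nonzero solution, and when some solution makes (4) nonnegative.

### A. A lower bound

We use the Beurling–Malliavin theorem [16], [17, Chs. IX–X] in the following form. Let $\Lambda$ be a sequence of nonzero complex numbers, with repetitions allowed. Let $l(\Lambda)$ be the infimum of those $d$ for which some nonzero complex measure on $[0,d]$ has a Laplace transform vanishing on $\Lambda$, with multiplicities. If $l(\Lambda)<\infty$, then $l(\Lambda)=2\pi D^*$.

Here $D^*$ is the effective density of the real sequence $1/\operatorname{Im}(1/\lambda)$, taken over the non-real $\lambda\in\Lambda$. It is the supremum of those $a$ for which there are disjoint intervals $I_i$, each containing at least $a|I_i|$ terms, with

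$$\sum_i\frac{|I_i|^2}{1+\operatorname{dist}(0,I_i)^2}=\infty.$$

Let $2\Lambda$ denote $\Lambda$ with every multiplicity doubled. Doubling multiplicities doubles $D^*$, so $l(2\Lambda)=2\,l(\Lambda)$ whenever $l(2\Lambda)<\infty$.

**Lemma 5.** If $h\ne0$ and $h,hF,hF^2\in\mathcal R_\delta$, then $L(F)\le\delta/2$.

*Proof.* Let $h_j=hF^j$, and let $d_j\le\delta$ be the right endpoint of its support. From $h_0h_2=h_1^2$ and Titchmarsh's theorem, $d_0+d_2=2d_1$.

The function $F^*=h_1^*/h_0^*$ is meromorphic. Let $\Lambda$ list its poles with multiplicity. Since $h_0^*(F^*)^2=h_2^*$ is entire, $h_0^*$ vanishes on $2\Lambda$. Hence $l(\Lambda)\le d_0/2$. Given $\epsilon>0$, choose a nonzero measure $\mu$ on $[0,d_0/2+\epsilon]$ whose transform vanishes on $\Lambda$.

Then $(\mu F)^*=\mu^*h_1^*/h_0^*$ is entire. By Lindelöf's theorem, an entire quotient of functions of exponential type has exponential type [18]. This function is also bounded on the imaginary axis, so $\mu F$ has compact support by the Paley–Wiener–Schwartz theorem [14]. From $(\mu F)h_0=\mu h_1$, the right endpoint of that support is at most

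$$d_0/2+\epsilon+d_1-d_0=d_2/2+\epsilon.$$

The real or the imaginary part of $\mu$ now shows that $L(F)\le\delta/2+\epsilon$. ∎

**Theorem 3.** If

$$\delta<\min\{2L(F_0),\ L(F_1)/2\},$$

then no other channel is $(\delta,6)$-equivalent to $(F_0,F_1)$. If $F_1$ is heavy-tailed, no other channel is $(\delta,4)$-equivalent to it. In particular, a channel with two heavy-tailed laws is determined by four samples at every spacing.

*Proof.* By Theorem 2, an equivalent channel arises from an $h$ satisfying (5). By Lemma 5, $h=0$. The last statement follows from Lemma 1(a). ∎

### B. A matching upper bound

The converse needs a regularity assumption, which keeps (4) nonnegative.

**Condition 2** (regular tail). $F_1$ has a density $f$ that is continuous and positive on $(0,\infty)$. For some $\gamma\ge0$, we have $f(t-x)/f(t)\to e^{\gamma x}$ as $t\to\infty$, locally uniformly in $x$.

When $\gamma=0$ we call $f$ *long-tailed*. Examples are the lognormal densities, the Pareto densities on $(0,\infty)$, and the Weibull densities of shape less than 1. A long-tailed density decays more slowly than every exponential, so its law is heavy-tailed.

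**Theorem 4.** Suppose that Condition 2 holds and $L(F_0)<\infty$. Suppose also that $-\gamma$ is not a zero of the meromorphic continuation of $F_0^*$; a pole is allowed. Then for every $\delta>2L(F_0)$ the channel has a continuum of aliases.

In particular, if $F_1$ has a long-tailed density, then for every $F_0$,

$$\delta_c=2L(F_0).$$

*Proof.* Choose $d<\delta/2$ and $\mu\ne0$ with $\mu,\mu F_0\in\mathcal R_d$. The measures $h_j=\mu^2F_0^j$, $j=0,1,2$, lie in $\mathcal R_{2d}$.

If all three transforms vanish at $-\gamma$, convolve all three measures with $e^{-\gamma t}$. They stay in $\mathcal R_{2d}$, and each order of vanishing drops by one. After finitely many such steps, one transform is nonzero at $-\gamma$. Since $1/F_0^*$ is holomorphic there, $h_2^*(-\gamma)\ne0$. Changing sign if necessary, we may assume $h_2^*(-\gamma)>0$.

Convolve with a nonzero, bounded, nonnegative function supported in $[a,\delta-2d]$, where $0<a<\delta-2d$. This gives bounded functions $k_j=k_0F_0^j$ supported in $[a,\delta]$, with $k_2^*(-\gamma)>0$. We show that $h=\epsilon k_0$ is admissible for all small $\epsilon>0$.

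Here $\kappa=1$, so $F_0^h=F_0$, and (4) becomes

$$F_1^h=\frac{f+\epsilon(k_0-k_1f)}{1+\epsilon(k_1-k_2f)},\tag{8}$$

where products are still convolutions. The $k_j$ all have the same integral. So for small $\epsilon$, (8) is an integrable function of total mass 1. It remains to prove that it is nonnegative.

By Condition 2, $(k_2f)(t)/f(t)\to k_2^*(-\gamma)>0$. Choose $t_0>\delta$ such that this ratio is positive on $[t_0,\infty)$. Define

$$\psi=\begin{cases}0&\text{on }(0,a),\\ f&\text{on }[a,t_0),\\ k_2f&\text{on }[t_0,\infty).\end{cases}$$

On $[a,\infty)$, the ratio $\psi(t)/f(t)$ lies between two positive constants. The function $k=k_1+\psi-k_2f$ is bounded and supported in $[a,t_0]$. The denominator of (8) equals $1+\epsilon k-\epsilon\psi$.

There is a constant $K$ such that, pointwise,

$$|k_0|+|k_1|f\le Kf,\qquad|k|f\le Kf,\qquad|k|\psi\le K\psi .$$

Indeed, each left side vanishes on $(0,a)$, is bounded on compact sets, and is $O(f(t))$ at infinity by Condition 2.

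Let $\epsilon K\le1/4$. The numerator $g$ of (8) then lies between $\frac34f$ and $\frac54f$. Expanding $1/(1+\epsilon k)$ as a geometric series gives

$$\frac g{1+\epsilon k}\ge\frac34f-\frac13\cdot\frac54f=\frac13f,\qquad\frac\psi{1+\epsilon k}\ge\frac23\psi.$$

Therefore

$$F_1^h=\frac g{1+\epsilon k}\sum_{n\ge0}\Big(\frac{\epsilon\psi}{1+\epsilon k}\Big)^n\ge0 .$$

These series are locally finite because $k$ and $\psi$ vanish on $(0,a)$. By Theorem 1, different values of $\epsilon$ give different aliases.

If $\gamma=0$, the hypothesis on $F_0^*$ holds because $F_0^*(0)=1$, and $L(F_1)=\infty$ by Lemma 1(a). Theorem 3 then gives $\delta_c\ge2L(F_0)$, including when $L(F_0)=\infty$. ∎

### C. A comparison of channel models

Table I follows from Lemma 1 and Theorems 3 and 4.

**Table I. Critical spacings**

| One sojourn law | The other | $\delta_c$ |
|---|---|---|
| Heavy-tailed | Heavy-tailed | $\infty$ |
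| Weibull, shape $\neq1$ | Weibull, shape $\ne1$ | $\infty$ |
| Gamma, non-integer shape | Gamma, non-integer shape | $\infty$ |
| Largest possible length $D$ | Long-tailed density | $2D$ |
| Phase-type | Long-tailed density | $0$ |
| Gamma, integer shape | Gamma, any shape | $0$ |
| Phase-type | Phase-type | $0$ |

The last two rows need a word. Gamma densities satisfy Condition 2, and a gamma transform of integer shape has no zeros. A phase-type density is positive on $(0,\infty)$ and asymptotic to $ct^je^{-\gamma t}$ [19]. If $F_1$ is taken to be the law with the smaller $\gamma$, then $F_0^*(-\gamma)$ is positive or a pole.

The fourth row covers, for instance, packets of maximal length $D$ separated by Pareto idle times. For $D<\delta<2D$ no packet is ever sampled twice, yet the whole packet length distribution is determined.

The exponential and shape-2 gamma channels of [1] both have $\delta_c=0$. This does not contradict the parametric estimates of [1], because an alias need not belong to the parametric family. It means that for these channels sparse samples cannot confirm the model at short times.

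## V. Random Sensing

### A. One random schedule suffices

Equivalence was defined using all $\delta$-sparse schedules, but a sensor needs only one. Let the sampling intervals $\Delta_1,\Delta_2,\dots$ be i.i.d. and independent of the channel. Let their density $p$ be positive on $(\delta,\infty)$ and zero elsewhere. An example is $\delta$ plus an exponential variable.

**Theorem 5.** Under the hypothesis of Theorem 3, one infinite record of sampling times and outcomes determines $(F_0,F_1)$ almost surely.

*Proof.* The process $Z$ is ergodic under time shifts. An event invariant under almost every shift in $(\delta,\infty)$ is invariant under all shifts. By Kakutani's random ergodic theorem [20], the map

$$(Z,\Delta_1,\Delta_2,\dots)\mapsto(Z(\Delta_1+\cdot),\Delta_2,\dots)$$

is therefore ergodic.

Fix $n\le6$ and a box $B\subset(\delta,\infty)^{n-1}$ with rational corners. Multiply each product of $n$ consecutive values of $X$ by the indicator that their intervals lie in $B$. The empirical mean of these quantities converges almost surely to the integral of $M_n\prod_ip(\Delta_i)$ over $B$. These countably many limits determine the continuous functions $M_1,\dots,M_6$ on $\delta$-sparse schedules. Theorem 3 applies. ∎

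### B. Three samples are not enough

Let $F_0=F_1=F$ have the density $f(t)=2(1+t)^{-3}$. By Theorem 3, four samples determine this channel at every spacing.

Fix $\delta$. Choose a bounded function $k\ne0$ supported in $[0,\delta]$ with $\int k=\int tk=0$, and put

$$F'=F-\frac{\epsilon k(1+F)^2}{1+\epsilon k(1+F)}.$$

The convolution square of $f$ is at most $16f$, and $|k|$ is at most a constant times $f$. A geometric series therefore gives $|F'-F|\le O(\epsilon)f$. So for small $\epsilon>0$, $F'$ is a nonnegative density different from $f$. Since $k^*(s)=O(s^2)$, it has the same mass and mean as $F$.

Compare the channels $(F,F)$ and $(F',F')$. For both, $M_1=M_3=0$ by symmetry. We have $w=(1-F)/(1+F)$, and substitution gives $w'=w+2\epsilon k$.

By the proof of Lemma 2 and (3), the second derivative of $M_2(0,t)$ on $t>0$ is $-4\nu w$. Hence $M_2-M_2'$ is affine on $(\delta,\infty)$. Its time average is zero, so it vanishes there. The two channels are thus $(\delta,3)$-equivalent, and the number four in Theorem 3 is sharp.

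### C. Uniform sensing can fail where random sensing succeeds

Take a channel with exponential off periods and heavy-tailed on periods, and sample it with constant period $\Delta$. The sampled sequence starts afresh at every $0$. Its runs are therefore independent, and its runs of zeros are geometric. Its runs of ones are heavy-tailed, because $\mathbb P(Z=1\text{ on }[0,n\Delta])$ is not exponentially small in $n$.

Define a slotted channel whose sojourn times are $\Delta$ times these run lengths. Uniform sensing with period $\Delta$ gives the same data for both channels.

For the slotted channel, $L(F_1')=\infty$. Also $L(F_0')\ge\Delta$, because $F_0'$ is supported in $[\Delta,\infty)$. By Theorem 5, random sensing determines the slotted channel for every $\delta<2\Delta$. It thus succeeds even when every interval is longer than the period at which uniform sensing fails.

## VI. Conclusion

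Whether sparse samples determine an on-off renewal channel depends on the annihilation lengths of its sojourn laws. Heavy-tailed channels are determined by four samples at any spacing, while phase-type channels have aliases at every spacing. When one density is long-tailed, the critical spacing is exactly twice the annihilation length of the other law, and (4) lists all aliases.

Three matters are not settled here. First, Theorem 5 is an identification result and gives no convergence rate. Second, under the hypotheses of Theorem 4 with $L(F_0)\le L(F_1)<4L(F_0)$, our bounds on $\delta_c$ differ by a factor of at most four but do not meet. Third, we do not know whether uniform sensing determines every channel whose two laws are heavy-tailed.

## Appendix A: Proof of Lemma 1

(a) Suppose $L(F)<\infty$, so that $F^*$ extends meromorphically to $\mathbb C$. It is bounded as $s\downarrow0$, hence analytic at $0$. By Landau's theorem, the abscissa of convergence of the Laplace transform of a positive measure is a singular point [21]. So $F$ has an exponential moment.

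The gamma transform $(1+\lambda s)^{-\alpha}$ is meromorphic only for integer $\alpha$.

If $F$ has all exponential moments, then $F^*$ is an entire quotient of functions of exponential type. By Lindelöf's theorem, $F^*(-x)\le Ke^{Dx}$ for some $K,D$ and all $x>0$. This forces $F$ to be supported in $[0,D]$.

(b) The choice $\mu=1$ gives $L(F)\le D$. By Titchmarsh's theorem, the support of $\mu F$ reaches at least $D$ for every compactly supported $\mu\ne0$.

(c) Write $F^*=p/q$ with real polynomials $p,q$. Let $\varphi\ne0$ be smooth with compact support in $(0,d)$. Then $\mu=q(\frac{d}{dt})\varphi$ is nonzero, and $\mu F=p(\frac{d}{dt})\varphi$. Both lie in $\mathcal R_d$, and $d>0$ is arbitrary. ∎

## Appendix B: Proof of Lemma 4

Suppose that $w$ has compact support. We show that both laws have an exponential moment. Let

$$g_i(s)=\frac{1-F_i^*(s)}s=\int_0^\infty e^{-st}F_i((t,\infty))\,dt.$$

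Since $1/w=1/(1-F_0)+1/(1-F_1)-1$, the function

$$H(s)=\frac1{g_0(s)}+\frac1{g_1(s)}=s+\frac s{w^*(s)}$$

is meromorphic on $\mathbb C$. It has a finite positive limit as $s\downarrow0$, so it is analytic and nonzero near $0$.

For small $s>0$, expand in powers of $z$:

$$g_i(s-z)=g_i(s)(1+x_i(z)),\qquad H(s-z)=H(s)(1+\eta(z)).$$

The series $x_0,x_1,\eta$ have no constant term, and $x_0,x_1$ have nonnegative coefficients. Put $a_i=1/(g_i(s)H(s))$, so that $a_0+a_1=1$, and put $y=x_0+x_1+x_0x_1$. Clearing denominators in

$$\frac{a_0}{1+x_0}+\frac{a_1}{1+x_1}=1+\eta$$

gives

$$a_0x_0+a_1x_1+x_0x_1=-\eta\,(1+y).$$

Let $\bar\eta$ be $\eta$ with each coefficient replaced by its absolute value, and let $K=1/\min(a_0,a_1)$. Coefficient by coefficient, $y\le K\bar\eta(1+y)$. By induction on the degree, $1+y\le1/(1-K\bar\eta)$ in the same sense.

As $s\downarrow0$, $K$ stays bounded. By Cauchy's estimates there is a $z_0>0$, independent of small $s$, with $K\bar\eta(z_0)<1$. So $x_0$ and $x_1$ converge at $z_0$. Take $s<z_0$. By monotone convergence, the integrals defining $g_i(s-z_0)$ are finite, so both laws have an exponential moment.

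Hence $w$ has unbounded support when $F_1$ is heavy-tailed. By (3), some block $C$ of weight 1 then satisfies $\ell Ce\ne0$. ∎

## References

[1] Q. Liang and M. Liu, "Channel estimation for opportunistic spectrum access: uniform and random sensing," arXiv:1005.2544, 2010.

[2] H. Kim and K. G. Shin, "Efficient discovery of spectrum opportunities with MAC-layer sensing in cognitive radio networks," *IEEE Trans. Mobile Computing*, vol. 7, 2008.

[3] M. Brown, H. Solomon and M. A. Stephens, "Estimation of parameters of zero-one processes by interval sampling," *Operations Research*, vol. 25, 1977.

[4] M. Kang and S. W. Lagakos, "Statistical methods for panel data from a semi-Markov process, with application to HPV," *Biostatistics*, vol. 8, 2007.

[5] A. C. Titman and L. D. Sharples, "Semi-Markov models with phase-type sojourn distributions," *Biometrics*, vol. 66, 2010.

[6] C. Jackson, "Stable and practical semi-Markov modelling of intermittently-observed data," arXiv:2508.20949, 2025.

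[7] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[8] R. Srivastava and D. Sengupta, "Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling," arXiv:1004.4686, 2010.

[9] G. Lindgren, K. Podgórski and I. Rychlik, "Effective computations of joint excursion times for stationary Gaussian processes," arXiv:2007.14220, 2020.

[10] M. Bianucci, M. Bologna, D. Lagomarsino-Oneto and R. Mannella, "Universal behaviors of the multi-time correlation functions of random processes with renewal: the step noise case," arXiv:2510.11747, 2025.

[11] E. J. Gilbert, "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Statist.*, vol. 30, 1959.

[12] P. Kienker, "Equivalence of aggregated Markov models of ion-channel gating," *Proc. R. Soc. Lond. B*, vol. 236, 1989.

[13] J. F. C. Kingman, *Regenerative Phenomena*, Wiley, 1972.

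[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[15] J.-P. Kahane, *Lectures on Mean Periodic Functions*, Tata Institute, 1959.

[16] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, 1967.

[17] P. Koosis, *The Logarithmic Integral II*, Cambridge University Press, 1992.

[18] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.

[19] C. A. O'Cinneide, "Characterization of phase-type distributions," *Stochastic Models*, vol. 6, 1990.

[20] S. Kakutani, "Random ergodic theorems and Markoff processes with a stable distribution," *Proc. Second Berkeley Symposium*, 1951.

[21] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
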